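# High-Accuracy Betweenness Centrality from Polylogarithmically Many Sparse Matrix Multiplications

Claude

*Autonomous unpublished manuscript*

## Abstract

Brandes' algorithm finds the betweenness centrality (BC) of all vertices of a graph with $n$ vertices and $m\ge n$ edges in $\tilde O(mn)$ work. Its parallel versions advance along shortest paths one edge at a time and may need $\Omega(n)$ rounds. We present Anchored Frontier Betweenness Centrality (AFBC), a randomized algorithm for directed graphs with positive real weights. With high probability, it computes every shortest-path count and every BC score to relative error $\varepsilon$, in $mn\cdot\mathrm{polylog}(n/\varepsilon)$ work and $\mathrm{polylog}(n/\varepsilon)$ depth. These bounds do not depend on the diameter, the weights, or the number of tied paths, which may be exponential.

AFBC keeps tables with $\tilde O(n^2)$ entries and reads the edges only through polylogarithmically many sparse matrix multiplications over monoids. On $p\le n$ processors, it communicates $\tilde O(n^2/p+(n^4m)^{1/3}/p^{2/3})$ words per processor in polylogarithmically many messages, given local memory of the same order.

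## 1 Introduction

Betweenness centrality ranks a vertex by its share of the shortest paths between other vertices. Brandes' algorithm [5] computes it by counting shortest paths from each source and then accumulating scores in reverse order. Solomonik, Besta, Vella, and Hoefler [18] expressed both passes as sparse matrix multiplications over monoids and analyzed the communication of the resulting algorithm, MFBC. They left two problems open. The latency of MFBC grows with the diameter, and its bandwidth bound covers only unweighted graphs, since in a weighted graph a vertex can reenter the frontier many times.

Both problems arise because each multiplication extends paths by a single edge. Repeated squaring avoids this, but takes cubic work even on sparse graphs. The underlying question is whether BC can have the work of Brandes' algorithm together with the depth of repeated squaring.

We show that it can, up to polylogarithmic factors, if randomization and a relative error $\varepsilon$ are allowed. For any directed graph with positive weights, AFBC uses $\mathrm{polylog}(n/\varepsilon)$ multiplications by the original adjacency matrix and as many sorting steps on $\tilde O(n^2)$ records (Theorem 4.6). This gives $\tilde O(mn)$ work and polylogarithmic depth. With $\tilde\Omega(n^2)$ total memory, it also extends the bandwidth bound derived in [18] to weighted directed graphs and removes the diameter from the latency (Theorem 5.2).

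For distances alone, Lifshitz [14] recently achieved this work and depth. His algorithm relies on the fact that an intermediate vertex that is best for a target is also best all along the path to that target. Counts lack this property. A count is a sum over up to $\Theta(n)$ intermediate vertices, and the largest contributor at a target need not be the largest at any of its predecessors.

AFBC overcomes this in two steps. First, it finds each count within a factor $O(n)$. We show that, under random priorities, a significant contributor stays among the $O(\log^2n)$ leaders along an entire *random* shortest path with constant probability. Second, it turns these crude estimates into accurate ones, using a linear solver built from random forests. The accurate counts then allow it to sample the random paths needed for twice the path length.

## 2 Notation, Background, Concepts

### 2.1 Basic Graph Notation

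Let $G=(V,E,w)$ be a directed graph with $V=\{1,\dots,n\}$, at most $m$ edges, and real weights $w>0$. We assume that $n\le m\le n^2$ and that $n$ exceeds a fixed constant. An undirected edge is a pair of opposite edges.

Each edge also has a real multiplicity $a(u,v)>0$, and the *mass* of a path is the product of its multiplicities. Ordinary BC has $a\equiv1$, so that total mass is the number of paths. Table 1 lists the main symbols.

| Symbol | Meaning |
|---|---|
| $\tau(s,v)$ | distance from $s$ to $v$ |
| $\eta(s,v)$ | largest number of edges on a shortest $s$–$v$ path |
| $\sigma(s,v)$ | total mass of shortest $s$–$v$ paths (the *count*), with $\sigma(s,s)=1$ |
| $G_s$ | acyclic graph of edges with $\tau(s,u)+w(u,v)=\tau(s,v)<\infty$ |
| $\pi(s,v)$ | predecessors of $v$ in $G_s$ |
| $N_s$ | matrix with $N_s(v,u)=a(u,v)$ for $(u,v)\in G_s$, and zero elsewhere |

*Table 1: Symbols. Vectors and matrices for source $s$ are indexed by the vertices reachable from $s$.*

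For a fixed source $s$, write $x\preceq v$ if $\tau(s,x)+\tau(x,v)=\tau(s,v)<\infty$, and $x\prec v$ if also $x\ne v$. The graph $G_s$ has an $x$–$v$ path exactly when $x\preceq v$. In that case its $x$–$v$ paths are exactly the shortest $x$–$v$ paths of $G$, and
$$\eta(s,x)+\eta(x,v)\le\eta(s,v).\tag{1}$$

The notation $\tilde O$ hides factors polynomial in $\log(n/\varepsilon)$. A word holds an index or a real number. Arithmetic, comparisons, logarithms, and random draws have unit cost. Section 5.3.2 treats finite precision.

### 2.2 Brandes' Algorithm

The centrality of $v$ is
$$\lambda(v)=\sum_{s\ne v}\ \sum_{t:\,v\prec t}\frac{\sigma(s,v)\,\sigma(v,t)}{\sigma(s,t)}.$$
Write $\sigma_s=\sigma(s,\cdot)$ and let $e_s$ be the unit vector at $s$. Brandes' two passes solve the triangular systems
$$\sigma_s=(I-N_s)^{-1}e_s,\qquad \psi_s=(I-N_s^{\mathsf T})^{-1}(1/\sigma_s),\tag{2}$$
where the reciprocal is entrywise. Since $\psi_s(v)=\sum_{t:\,v\preceq t}\sigma(v,t)/\sigma(s,t)$, we have
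$$\frac1{\sigma_s}\le\psi_s\le\frac n{\sigma_s},\qquad \lambda(v)=\sum_{s\ne v}\sigma_s(v)\,(N_s^{\mathsf T}\psi_s)(v).\tag{3}$$

Parallel implementations [3, 6, 18] solve (2) by substitution, whose depth is $\max_{s,v}\eta(s,v)$. Hoang et al. [12] pipeline the sources in $O(n)$ rounds. For distances, Tiskin [20] obtained $O(\log p)$ synchronizations with cubic work. Karczmarz and Sankowski [13] obtained $\tilde O(mn)$ work at depth $\tilde O((n^2/m)^{1/3})$, and Lifshitz [14] reduced the depth to $O(\log^3n)$. These algorithms identify the graphs $G_s$ but do not solve (2). We know of no earlier algorithm for all counts or all BC scores with $\tilde O(mn)$ work and subpolynomial depth on every graph.

## 3 Monoid Products and Table Steps

AFBC treats all sources at once, using two kinds of steps.

A **product step** is a generalized multiplication in the sense of [18]:
$$Y(s,v)=\bigoplus_{(u,v)\in E}f\big(X(s,u),A(u,v)\big)\qquad(s,v\in V),$$
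or the same with all edges reversed. Here $\oplus$ is a commutative monoid operation. The entry $A(u,v)$ holds the endpoints, weight, and multiplicity of the edge, and a random seed. All entries have $\tilde O(1)$ words, $f$ and $\oplus$ take $\tilde O(1)$ time, and $f$ may draw random numbers.

A **table step** is an elementwise map, a sort, or a segmented prefix sum on $\tilde O(n^2)$ records. A batch of $\tilde O(n^2)$ lookups takes $O(1)$ table steps: sort the requests together with the table, copy the answers by a prefix operation, and sort back. Pointer doubling on $\tilde O(n)$ forests with $n$ vertices each thus takes $O(\log n)$ table steps. It yields ancestors, path sums, and subtree sizes.

We use three constructions.

**Restriction to $G_s$.** Tag each term by $\tau(s,u)+w(u,v)$, and let $\oplus$ combine only the terms of least tag, as in the multpath monoid of [18]. Discard the result unless its tag is $\tau(s,v)$. For reversed edges, use the tag $w(u,v)-\tau(s,v)$ and compare it with $-\tau(s,u)$.

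**Best $K$ labels.** The elements are lists of at most $K$ label–value pairs. The operation merges two lists, keeps the best value of each label, and then keeps the best $K$ labels.

**Sampling.** Let $q_u>0$ sum to one, and let $C_u$ be independent exponential variables of mean one. The maximum of $q_u/C_u$ is attained at $u$ with probability $q_u$, and its reciprocal is exponential with mean one. One product step can therefore sample an edge for every pair $(s,v)$. The probability that the maximum exceeds all other ratios by a factor $1+\gamma$ is
$$\sum_u\frac{q_u}{q_u+(1+\gamma)(1-q_u)}\ge\frac1{1+\gamma}.\tag{4}$$

## 4 Anchored Frontier Algorithm

AFBC doubles the number of edges on the paths it knows. For each source, some vertices at the boundary of the known region serve as *anchors*. The paths out of an anchor are already known, because the anchor is itself a source. Section 4.1 shows how to move anchors to the targets that need them. Sections 4.2 and 4.3 apply this to distances and counts, and Section 4.4 makes the counts accurate.

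### 4.1 Spread: Moving Anchors Along Trees

**Intuition:** Every vertex keeps a short list of anchors. An anchor $x$ travels down its own tree $T_x$. It crosses long stretches by table lookups and needs a product step only $O(\log n)$ times.

**Formalism:** For each $x\in V$ we are given a forest $T_x\subseteq E$, directed away from its roots and shared by all sources. Every non-leaf marks the edge to one child with a largest subtree as *heavy* [17]. Any other edge at least halves the subtree size, so a path contains at most $\log_2n$ such edges. Let $J_i(x,u)$ be the vertex $2^i$ heavy edges below $u$ in $T_x$, if it exists. Pointer doubling computes all $J_i$.

Each source has a set of anchors, a set of *usable* edges, and two kinds of values:

- a *score* $\mathrm{sc}(x,v)$ for each anchor $x$ and vertex $v$, computable by $O(1)$ lookups;
- a *bid* $\mathrm{bid}(x,u,v)$ for each usable edge $(u,v)$ with $\mathrm{sc}(x,u)>-\infty$, computable from $A(u,v)$ and $O(1)$ lookups that do not involve $v$.

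Larger values are better, and ties favor the anchor of smaller index. To *update* a list $L(v)$, we keep the $K$ anchors of best score among its members and those proposed to $v$, omitting scores of $-\infty$.

> **Algorithm 1: Spread$(K)$**, for all sources in parallel
>
> 1. Set $L(v):=\{v\}$ if $v$ is an anchor, and $L(v):=\emptyset$ otherwise.
> 2. Repeat lines 3 and 4 a total of $\lfloor\log_2n\rfloor+1$ times.
> 3. For $i=0,\dots,\lfloor\log_2n\rfloor$: for all $u$, propose each $x\in L(u)$ to $J_i(x,u)$, then update all lists.
> 4. Propose to each $v$ the $K$ anchors with the best bids, over usable edges $(u,v)$ and $x\in L(u)$. Update all lists.

Call an anchor $x$ *safe at $v$* if $\mathrm{sc}(x,v)>-\infty$ and fewer than $K$ other anchors have a score at $v$, or a bid into $v$, that beats $\mathrm{sc}(x,v)$.

**Lemma 4.1.** *Let $x=v_0,\dots,v_j=t$ be a path of usable edges in $T_x$. Suppose that the anchor $x$ is safe at every $v_i$, and that $\mathrm{bid}(x,v_{i-1},v_i)=\mathrm{sc}(x,v_i)$ for $i\ge1$. Then Spread ends with $x\in L(t)$.*

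*Proof.* By safety, once $x$ is proposed to $v_i$, it enters $L(v_i)$ and never leaves. Split the path at its non-heavy edges into at most $\lfloor\log_2n\rfloor+1$ segments. Suppose an iteration starts with $x$ in the list of the first vertex of a segment. After round $i$ of line 3, $x$ is in the lists of all vertices of that segment at offset less than $2^{i+1}$. Line 3 therefore covers the segment. In line 4, the bid of $x$ into the first vertex of the next segment equals its score there, so safety ensures that it is proposed. Induction on the segments completes the proof. ∎

Each round makes at most $Kn$ proposals per source. Our usable edges will be either all of $E$ or the edges of an induced subgraph of $G_s$, so line 4 needs one product step. For $K=\tilde O(1)$, Spread thus takes $\tilde O(1)$ steps.

### 4.2 Computing Distances

**Intuition:** For distances, one anchor per vertex suffices. The doubling scheme and tie-breaking argument here are those of Lifshitz [14]. His search makes $\tilde O(m)$ table accesses per source. We use Spread instead because our communication bound allows only $\tilde O(n)$.

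**Formalism:** Give each edge the length $\bar w=(w,-1)$, with lengths ordered lexicographically. The resulting distances are $D^*=(\tau,-\eta)$.

**Lemma 4.2.** *All values $\tau(s,v)$ and $\eta(s,v)$ can be computed deterministically in $\tilde O(1)$ steps.*

*Proof.* We maintain a table $D\ge D^*$ that is exact whenever $\eta\le\ell$. For $\ell=1$, take the edge lengths, zero on the diagonal, and $\infty$ elsewhere. We show how to double $\ell$.

For each $x$ and $v\neq x$, find an edge $(u,v)$ minimizing $D(x,u)+\bar w(u,v)$. Put it in $T_x$ if the minimum is finite and equals $D(x,v)$. Lengths are positive, so $T_x$ is a forest. If $1\le\eta(x,v)\le\ell$, then $v$ has a parent $u$, the entry $D(x,u)$ is exact, and $\eta(x,u)=\eta(x,v)-1$. Hence $T_x$ contains a $\bar w$-shortest $x$–$v$ path.

The anchors of $s$ are the vertices $x$ for which $D(s,x)$ has second coordinate $-\ell$. All edges are usable. Set
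$$\mathrm{sc}(x,v)=-D(s,x)-D(x,v),\qquad \mathrm{bid}(x,u,v)=\mathrm{sc}(x,u)-\bar w(u,v).$$
Run Spread$(1)$. Afterwards, lower $D(s,t)$ to $-\mathrm{sc}(x,t)$ for $x\in L(t)$ if this is smaller. This preserves $D\ge D^*$.

Suppose $\ell<\eta(s,t)\le2\ell$. Let $x$ be the smallest anchor with
$$D(s,x)+D^*(x,t)=D^*(s,t).\tag{5}$$
One exists, since the vertex after $\ell$ edges of a $\bar w$-shortest path qualifies. The second coordinate of (5) gives $\eta(x,t)\le\ell$. At each vertex $v$ on the $T_x$-path from $x$ to $t$, we have $\mathrm{sc}(x,v)=-D^*(s,v)$, and no score or bid exceeds this. Any anchor attaining it also satisfies (5), so it loses the tie to $x$. Thus $x$ is safe along the path, and Lemma 4.1 makes $D(s,t)$ exact. ∎

### 4.3 Estimate: Computing Crude Counts

In this section we are given $\tau$, $\eta$, an integer $\ell\geq0$, and values
$$\hat\sigma(x,v)=(1\pm n^{-4})\,\sigma(x,v)\qquad\text{whenever }\eta(x,v)\le\ell.\tag{6}$$

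#### 4.3.1 Anchors and Shares

**Intuition:** We split each shortest path where it first leaves the known region. The count at a target becomes a sum of at most $n$ known terms. Finding one large term gives a crude estimate.

**Formalism:** Fix $s$, and define the *band* $B=\{v:\ell<\eta(s,v)\le2\ell+1\}$. For $x\in B$, let
$$b(x)=\sum_{u\in\pi(s,x):\ \eta(s,u)\le\ell}\sigma(s,u)\,a(u,x).$$
Replacing $\sigma$ by $\hat\sigma$ gives $\hat b(x)=(1\pm n^{-4})b(x)$ in one product step. The anchors are the vertices $x\in B$ with $b(x)>0$. The usable edges are those of $G_s$ with both ends in $B$.

The *share* of an anchor $x$ at $v\in B$ is
$$\mu_v(x)=\frac{b(x)\,\sigma(x,v)}{\sigma(s,v)}\quad\text{if }x\preceq v,\qquad\text{and }0\text{ otherwise}.$$
The value $\eta(s,\cdot)$ increases along every edge of $G_s$. A shortest path to $v$ therefore enters $B$ once and stays there, which gives $\sum_x\mu_v(x)=1$. By (1), $x\preceq v$ implies $\eta(x,v)\le\ell$, so (6) covers every term.

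#### 4.3.2 Random Trees and Priorities

**Intuition:** Random priorities, as in bottom-$k$ sketches and priority sampling [8, 10], make a few anchors stand out even when all shares are small. Each such anchor travels along a random shortest path, which is unlikely to visit a vertex where its share is much smaller than at the target. The random choices are stored on the edges, so that a product step can evaluate bids without consulting the trees.

**Formalism:** Let $k=\lceil3\log_2n\rceil$, and let $\Pi$ be the least power of two with $\Pi\ge n^{12}$. Each edge $e$ independently draws a $k$-wise independent uniform hash function $h_e:V\to\{0,\dots,\Pi-1\}$. Its seed occupies $O(k)$ words of $A$. For $1\le\eta(x,v)\le\ell$ and $u\in\pi(x,v)$, define
$$\hat C(x,e)=-\ln\frac{h_e(x)+1/2}{\Pi},\qquad \mathrm{key}(x,u,v)=\frac{\hat\sigma(x,u)\,a(u,v)}{\hat C(x,(u,v))}.$$
The parent of $v$ in $T_x$ is a predecessor of largest key, and $\mathrm{key}(x,v)$ denotes that key. One product step builds all the trees.

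Each vertex $x$ also draws $U_x$ independently and uniformly from $\{\frac1{2n},\frac2{2n},\dots,1\}$. Set
$$\mathrm{sc}(x,v)=\frac{\hat b(x)\,\mathrm{key}(x,v)}{U_x}\quad(x\prec v,\ v\in B),\qquad \mathrm{bid}(x,u,v)=\frac{\hat b(x)\,\mathrm{key}(x,u,v)}{U_x}.$$
Set $\mathrm{sc}(x,x)=+\infty$, and set all other scores to $-\infty$. If $x\preceq u$ and $(u,v)$ is usable, then $u\in\pi(x,v)$. Hence each bid is well defined and is at most the corresponding score, with equality on edges of $T_x$.

#### 4.3.3 Algorithm and Correctness

Let $\bar K=24(\ln n)(1+\ln2n)$ and $K=\lceil2\bar K\rceil+k$. A *trial* draws fresh hash functions and priorities, runs Spread$(K)$, and returns
$$\mathrm{est}(s,t)=\tfrac12\max_{x\in L(t)}\hat b(x)\,\hat\sigma(x,t)\qquad(t\in B),$$
or zero if $L(t)$ is empty. It takes $\tilde O(1)$ steps.

**Lemma 4.3.** *Assume (6), and fix $s$ and $t\in B$. A trial always has $\mathrm{est}(s,t)\le\sigma(s,t)$. With probability at least $1/4$, it has $\mathrm{est}(s,t)\ge\sigma(s,t)/(8n)$.*

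*Proof.* Every $x\in L(t)$ satisfies $x\preceq t$ and has share at most one, which gives the upper bound. The lower bound takes five steps.

*Step 1: ideal trees.* For the analysis, replace each $1/2$ in $\hat C(x,e)$ by an independent uniform number in $(0,1)$. This gives exponential variables $C(x,e)$ of mean one. For any $k$ vertices $x$, they are jointly independent over those vertices and all edges.

There are at most $n^3$ pairs $(x,e)$. With probability $1-O(1/n)$, all the uniform variables $\exp(-C(x,e))$ lie in $[n^{-4},1-n^{-4}]$. In that case $|\hat C-C|\le n^4/\Pi$ and $C\ge n^{-4}$, so $\hat C=(1\pm n^{-4})C$.

Define ideal keys and ideal trees $T_x^*$ using $\sigma$ and $C$. In $T_x^*$, each vertex $v$ independently picks the parent $u$ with probability $\sigma(x,u)a(u,v)/\sigma(x,v)$. These probabilities telescope, so the tree path to any target is a shortest path drawn in proportion to its mass. The largest ideal key at $v$ is $\sigma(x,v)/Y_{x,v}$, where $Y_{x,v}$ is exponential with mean one.

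Apply (4) with $\gamma=O(n^{-4})$, and take a union bound over all $(x,v)$. With probability $1-O(1/n)$, the following hold together:

(a) $T_x=T_x^*$ for all $x$.

(b) $Y_{x,v}\le3\ln n$ for all $x,v$.

(c) For all $v\in B$ and all anchors $z\prec v$,
$$\mathrm{sc}(z,v)=(1\pm O(n^{-4}))\;\sigma(s,v)\,\frac{\mu_v(z)}{U_zY_{z,v}}.$$

*Step 2: few scores are large.* Call an anchor $z\prec v$ *large at $v$* if $\mu_v(z)/(U_zY_{z,v})\ge1/(24\ln n)$. We have $\Pr[Y_{z,v}\le y]\le y$ and $\mathbb E[1/U_z]\le1+\ln2n$. So $z$ is large with probability at most $\bar K\mu_v(z)$.

For fixed $v$, these events are $k$-wise independent. The number $X_v$ of large anchors therefore satisfies
$$\Pr[X_v\ge K]\le\frac{\mathbb E\binom{X_v}k}{\binom Kk}\le\frac{\bar K^k/k!}{(K-k)^k/k!}\le2^{-k}\le n^{-3}.$$
With probability at least $1-n^{-2}$, we thus have:

(d) $X_v<K$ for all $v\in B$.

*Step 3: some anchor is lucky.* Call $x$ *lucky* if $U_x\le\mu_t(x)$. This has probability at least $\mu_t(x)-1/(2n)$. These events are independent and their probabilities sum to at least $1/2$. A lucky anchor therefore exists with probability at least $1-e^{-1/2}>0.39$. Let $x$ be the smallest one. Then $\mu_t(x)\ge1/(2n)$, and the choice of $x$ is independent of the ideal trees.

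*Step 4: its share stays large along its path.* Condition on the priorities, and let
$$Q=\{v\in B:\mu_v(x)<\mu_t(x)/4\}.$$
For $v\in Q$, let $\rho(v)$ be the mass of the $v$–$t$ paths in $G_s$ that meet $Q$ only at $v$. Classify paths by their last vertex in $Q$. The probability that the $T_x^*$-path to $t$ meets $Q$ is
$$\sum_{v\in Q:\,x\preceq v}\frac{\sigma(x,v)\rho(v)}{\sigma(x,t)}=\sum_{v\in Q}\frac{\mu_v(x)}{\mu_t(x)}\cdot\frac{\sigma(s,v)\rho(v)}{\sigma(s,t)}\le\frac14.$$
The inequality holds because $\sum_{v\in Q}\sigma(s,v)\rho(v)$ is the mass of the shortest $s$–$t$ paths that meet $Q$.

*Step 5: it is safe.* With probability at least $0.39\cdot\frac34-O(1/n)\ge\frac14$, statements (a)–(d) hold, $x$ exists, and its path avoids $Q$. At each vertex $v\ne x$ of this path,
$$\frac{\mu_v(x)}{U_xY_{x,v}}\ge\frac1{12\ln n}.$$
So $x$ is large at $v$, and by (c), so is every anchor $z\prec v$ whose score beats that of $x$. The only other possible competitor is $v$ itself, and bids never exceed scores. By (d), $x$ is safe at $v$. It is also safe at $x$, where its score is infinite.

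Lemma 4.1 gives $x\in L(t)$. Therefore
$$\mathrm{est}(s,t)\ge\tfrac12(1-n^{-4})^2\mu_t(x)\,\sigma(s,t)\ge\sigma(s,t)/(8n).\qquad∎$$

### 4.4 Refine: Computing Accurate Counts

The next doubling needs (6), so a factor $8n$ is not enough. We first solve triangular systems with substochastic rows, and then reduce to that case.

Fast solvers are known for Laplacians, directed Laplacians, and M-matrices [1, 9, 15, 16]. We give a direct construction because our $n$ systems must read the edges only through product steps. It combines Monte Carlo residual correction [11] with multistep updates [19]. The energy used to measure error also appears in work on singular value approximation [2, 7].

#### 4.4.1 A Solver from Random Forests

**Intuition:** In an acyclic Markov chain, one random successor per vertex yields a correctly distributed walk from every vertex. Long walks remove error quickly but add noise. We therefore use walks of geometrically decreasing length. Skipping each length with probability $1/2$ keeps the expected energy from doubling when the length is halved.

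**Formalism:** Let $P\ge0$ have order at most $n$, acyclic support, and row sums at most one. Add an absorbing state $\bot$, at which all vectors are zero. In a *random forest*, each $v$ independently picks the successor $u$ with probability $P(v,u)$, and $\bot$ with the remaining probability.

Following successors from $X_0=v$ gives a sequence $X_0,X_1,\dots$. No state other than $\bot$ repeats, so this is a trajectory of the chain $P$, and $X_n=\bot$.

Let $h=\lceil\log_2n\rceil$ and $F=8(h+1)$. For a right-hand side $r$, define $\mathrm{Sweep}_t(g)(v)$ as the average, over $F$ fresh independent forests, of
$$\sum_{j<t}r(X_j)+g(X_t),\qquad X_0=v.$$
Pointer doubling evaluates this for all $v$.

> **Algorithm 2: Cycle$(P,r)$**
>
> 1. Set $g:=\mathrm{Sweep}_{2^h}(0)$.
> 2. For $t=2^{h-1},\dots,2,1$: with probability $1/2$, set $g:=\mathrm{Sweep}_t(g)$.
> 3. Return $g$.

**Lemma 4.4.** *Let $y=(I-P)^{-1}r$ and $\gamma\in(0,1/2)$. Using $O(\log(n/\gamma))$ cycles and as many multiplications by $P$, one can find $\hat y$ with $\|\hat y-y\|_\infty\le\gamma\|y\|_\infty$, with probability at least $1-\gamma$.*

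*Proof.* Let $\omega^{\mathsf T}=\mathbf 1^{\mathsf T}(I-P)^{-1}$. This vector is used only in the analysis. The entries of $(I-P)^{-1}$ are visiting probabilities, so $1\le\omega\le n$. Also $\omega^{\mathsf T}P^t\le\omega^{\mathsf T}P=\omega^{\mathsf T}-\mathbf 1^{\mathsf T}$ for $t\ge1$. Define
$$\|z\|^2=\sum_v\omega(v)z(v)^2,\qquad \Phi_t(z)=\frac{\|z\|^2-\|P^tz\|^2}{t}.$$
Since $\mathrm{Var}_v[z(X_t)]=P^t(z^2)(v)-(P^tz)(v)^2$, we obtain
$$\sum_vz(v)^2+\sum_v\omega(v)\,\mathrm{Var}_v[z(X_t)]\ \le\ t\,\Phi_t(z)\ \le\ \|z\|^2.\tag{7}$$
Thus $\Phi_t$ is a positive definite quadratic form. By its definition,
$$\Phi_{2t}(z)=\tfrac12\Phi_t(z)+\tfrac12\Phi_t(P^tz).\tag{8}$$

Consider a sweep, and condition on the current error $z=y-g$. The sum
$$Z_t=\sum_{j<t}\big(y(X_{j+1})-(Py)(X_j)\big)$$
is a martingale. Its increments are orthogonal and $\omega^{\mathsf T}P^j\le\omega^{\mathsf T}$, so (7) gives
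$$\sum_v\omega(v)\,\mathbb E_v[Z_t^2]\le t\,\Phi_1(y).\tag{9}$$
Substituting $r=y-Py$ and telescoping,
$$y(v)-\sum_{j<t}r(X_j)-g(X_t)=z(X_t)-Z_t.$$
The error after the sweep is therefore $P^tz+\xi$, with $\mathbb E\,\xi=0$. By (7), (9), and the independence of the $F$ forests,
$$\mathbb E\,\Phi_t(\xi)\le\frac{\mathbb E\|\xi\|^2}t\le\frac2F\big(\Phi_t(z)+\Phi_1(y)\big).$$
This uses no independence between walks from different vertices.

Let $z'$ be the error after iteration $t$ of line 2, including its coin flip. The cross term in $\Phi_t(P^tz+\xi)$ has mean zero. By (8),
$$\mathbb E\,\Phi_t(z')\le\Phi_{2t}(z)+\frac{\Phi_t(z)+\Phi_1(y)}F\le\Big(1+\frac2F\Big)\Phi_{2t}(z)+\frac{\Phi_1(y)}F.$$
In line 1 every walk ends at $\bot$. The error after that line thus has $\mathbb E\,\Phi_{2^h}\le\Phi_1(y)/F$, by (9). Unrolling the $h$ iterations, the output satisfies
$$\mathbb E\,\Phi_1(y-g)\le\frac{h+1}F\Big(1+\frac2F\Big)^h\Phi_1(y)\le\frac14\Phi_1(y).$$

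Now run the next cycle on the residual $r-(I-P)g$, whose solution is $y-g$, and continue in this way. Let $\hat y$ be the sum of the outputs of $i$ cycles. By (7), $\|z\|_\infty^2\le\Phi_1(z)\le n^2\|z\|_\infty^2$ for all $z$. Hence
$$\mathbb E\|\hat y-y\|_\infty^2\le4^{-i}n^2\|y\|_\infty^2.$$
Markov's inequality with $4^i\ge n^2/\gamma^3$ proves the lemma. ∎

#### 4.4.2 Rescaling by a Crude Estimate

**Intuition:** Rescaling by the exact counts would make $N_s$ substochastic. Rescaling by crude counts need not. Following the shift-and-invert scheme of Ahmadinejad, Jambulapati, Saberi, and Sidford [1], we damp the matrix and remove the damping gradually. The crude estimate keeps all ratios polynomial, even when the counts are exponential.

**Formalism:** An *access* to a matrix $N\ge0$ is one of two operations. The first multiplies $N$ by a vector. The second takes a vector $q>0$ and draws, independently for each nonzero row $v$, a column $u$ with probability proportional to $N(v,u)q(u)$. For principal submatrices of $N_s$ or $N_s^{\mathsf T}$, one product step performs an access for all sources.

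**Lemma 4.5 (Refine).** *Let $N\ge0$ have order at most $n$ and acyclic support. Let $b\ge0$ satisfy $y=(I-N)^{-1}b>0$, and let $\nu\in(0,1/2)$. Given $\tilde y$ with $y/\kappa\le\tilde y\le y$, one can find $\hat y$ with $|\hat y-y|\le\nu y$ entrywise, with probability at least $1-\nu$. This takes $\mathrm{polylog}(n\kappa/\nu)$ accesses and as many table steps on $O(n)$ records.*

*Proof.* We use the norm $\|u\|_y=\max_v|u(v)|/y(v)$. Since $Ny\le y$, we have $\|N\|_y\le1$. For $\theta\in[0,1]$, the matrix $R_\theta=(I-\theta N)^{-1}$ thus satisfies
$$\|R_\theta\|_y\le\min\{n,\ 1/(1-\theta)\}.$$

Call $q$ a *scaling for $\theta$* if
$$\theta Nq\le q\qquad\text{and}\qquad y/(2\kappa)\le q\le2ny.$$
Given one, $P=\mathrm{diag}(q)^{-1}\theta N\,\mathrm{diag}(q)$ has row sums at most one. Multiplying by $P$ or drawing a random forest takes $O(1)$ accesses. Lemma 4.4 then applies $R_\theta$ to any vector, with relative error at most $\gamma'=4n\kappa\gamma$ in $\|\cdot\|_y$.

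Let $\theta_i=1-2^{-i}$ for $0\le i\le H=\lceil\log_2 2n\rceil$, and let $\theta_{H+1}=1$. Consecutive values $\theta<\theta'$ satisfy $(\theta'-\theta)\|R_\theta\|_y\le1/2$. For $0\le f\le y$, the map
$$u\mapsto R_\theta\big(f+(\theta'-\theta)Nu\big)$$
therefore contracts by a factor $1/2$. Its fixed point is $R_{\theta'}f$, which has norm at most $n$.

Iterate this map from zero, using a scaling for $\theta$. For $\gamma'\le1/4$, the errors obey
$$\mathrm{err}_{j+1}\le\tfrac12\mathrm{err}_j+\gamma'\big(n+\tfrac12\mathrm{err}_j\big)\le\tfrac58\mathrm{err}_j+\gamma'n.$$
Put $\nu'=\min\{\nu,1/(2\kappa)\}$ and take $\gamma\le\nu'/(24n^2\kappa)$. After $O(\log(n/\nu'))$ iterations, we have $R_{\theta'}f$ within $\nu'y$ entrywise.

With $f=\tilde y$, the result $q$ satisfies
$$(I-\theta'N)q\ge\tilde y-2\nu'y\ge0,\qquad \tilde y-\nu'y\le q\le(n+\nu')y.$$
So $q$ is a scaling for $\theta'$. The vector $\tilde y$ is a scaling for $\theta_0=0$, and we obtain scalings up to $\theta_H$ in turn. A last step with $\theta'=1$ and $f=b$ gives $\hat y$.

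There are $O(\log n\log(n/\nu'))$ calls to Lemma 4.4. Taking $\gamma$ also at most $\nu$ divided by this number bounds the failure probability. ∎

### 4.5 Combined BC Algorithm

AFBC alternates Estimate and Refine. Each refinement of the counts solves a system with exact coefficients, so errors do not accumulate across doublings. The backward pass needs no trials, because (3) already supplies a crude estimate. All calls to Refine$(N,b,\tilde y)$ use $\kappa=8n$ and $\nu=\min\{\varepsilon/4,n^{-4}\}$.

> **Algorithm 3: AFBC$(G,\varepsilon)$**, for all sources $s$ in parallel
>
> 1. Compute $\tau$ and $\eta$. Set $\hat\sigma(s,s):=1$ and $\ell:=0$.
> 2. While $\ell<n-1$, do lines 3–5.
> 3. Where $\eta(s,v)\le\ell$, set $\tilde y_s(v):=\hat\sigma(s,v)/2$. On the band, let $\tilde y_s(v)$ be the largest $\mathrm{est}(s,v)$ in $\lceil14\ln n\rceil$ trials.
> 4. Set $\ell:=2\ell+1$.
> 5. Set $\hat\sigma_s:=\mathrm{Refine}(N_s,e_s,\tilde y_s)$, restricted to $\{v:\eta(s,v)\le\ell\}$.
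> 6. Set $\hat\psi_s:=\mathrm{Refine}(N_s^{\mathsf T},1/\hat\sigma_s,1/\hat\sigma_s)$.
> 7. Return $\hat\sigma$ and $\hat\lambda(v):=\sum_{s\ne v}\hat\sigma_s(v)\,(N_s^{\mathsf T}\hat\psi_s)(v)$.

**Theorem 4.6.** *Let $G$ be a directed graph with positive real weights and multiplicities, and let $\varepsilon\in(0,1/2)$. With probability at least $1-1/n$, AFBC returns*
$$\hat\sigma(s,t)=(1\pm\varepsilon)\,\sigma(s,t)\quad\text{and}\quad\hat\lambda(v)=(1\pm\varepsilon)\,\lambda(v)\qquad\text{for all }s,t,v.$$
*It uses $\mathrm{polylog}(n/\varepsilon)$ product and table steps. On a PRAM, it has $mn\cdot\mathrm{polylog}(n/\varepsilon)$ work and $\mathrm{polylog}(n/\varepsilon)$ depth.*

*Proof.* Line 1 is correct by Lemma 4.2, and it identifies the unreachable pairs, whose count is zero. We maintain $\hat\sigma=(1\pm\nu)\sigma$ on all pairs with $\eta\le\ell$. This holds for $\ell=0$, and it implies (6).

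By Lemma 4.3, line 3 gives $\sigma(s,v)/(8n)\le\tilde y_s(v)\le\sigma(s,v)$, except with probability at most $(3/4)^{14\ln n}\le n^{-4}$ per pair. The vertex set in line 5 is closed under predecessors in $G_s$, so the restricted system has the true counts as its solution. Lemma 4.5 restores the invariant for the new $\ell$. There are $\lceil\log_2n\rceil$ iterations.

The matrix $(I-N_s^{\mathsf T})^{-1}$ is nonnegative. The exact solution $y$ of the system in line 6 therefore lies between $\psi_s/(1+\nu)$ and $\psi_s/(1-\nu)$. It is at least its right-hand side $1/\hat\sigma_s$, and by (3) it is at most $8n/\hat\sigma_s$. So Lemma 4.5 applies.

All terms in line 7 are nonnegative. Hence
$$\frac{(1-\nu)^2}{1+\nu}\lambda(v)\le\hat\lambda(v)\le\frac{(1+\nu)^2}{1-\nu}\lambda(v),$$
a relative error of at most $4\nu\le\varepsilon$.

Each pair lies in at most one band, and Refine is called $O(n\log n)$ times. The total failure probability is at most $n^{-2}+O(n^{-3}\log n)\le1/n$.

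Every line takes $\tilde O(1)$ steps. A product step has $\tilde O(mn)$ work, a table step has $\tilde O(n^2)$ work, and both have $\tilde O(1)$ depth. ∎

**Corollary 4.7.** *Let $N\ge0$ be a strictly upper triangular $n\times n$ matrix with at most $m$ nonzeros, $m\ge n$. With probability at least $1-1/n$, all entries of $(I-N)^{-1}$ can be computed to relative error $\varepsilon$ in $\tilde O(mn)$ work and $\tilde O(1)$ depth, regardless of the condition number.*

*Proof.* For each nonzero $N(u,v)$, create an edge of weight $v-u$ and multiplicity $N(u,v)$. Every path is a shortest path, so $\sigma=(I-N)^{-1}$. ∎

## 5 Communication Complexity

The number and size of the steps of AFBC are bounded independently of the shortest-path structure. It therefore suffices to bound the cost of one step.

### 5.1 Cost Model

We use the $\alpha$–$\beta$ model, as in [18]. There are $p$ processors, a message of $x$ words costs $\alpha+\beta x$, and costs are summed along the critical path. The input and all tables are evenly distributed.

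A table step with $x$ records per processor costs $\tilde O(\alpha+\beta x)$. For sorting, use Batcher's network [4], with each comparator merging and splitting two sorted blocks. For prefix sums, use a binary tree.

### 5.2 Parallel Sparse Matrix Multiplication

We use the replicated layout of [18], splitting overfull blocks so that no load-balance assumption is needed.

**Lemma 5.1.** *Let $1\le c\le p\le n$ and $M\ge(n^2+cm)/p$. With $\tilde O(M)$ words of memory per processor, a product step costs*
$$\tilde O\left(\alpha\Big(1+\frac{n^2}{M\sqrt{cp}}\Big)+\beta\Big(\frac{n^2}{\sqrt{cp}}+\frac{cm}p\Big)\right).\tag{10}$$
*Each processor performs $\tilde O(mn/p+n^2/\sqrt{cp})$ operations.*

*Proof.* Losing constant factors, assume that $c$ and $q=\sqrt{p/c}$ are powers of two. Cut $A$ into $q^2$ blocks of side $O(n/q)$. Split each block into pieces of at most $\lceil m/q^2\rceil$ edges, giving at most $2q^2$ pieces in total.

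Form $c$ layers of $q^2$ processors. Each layer receives all pieces, at most two per processor, and handles $O(n/c)$ sources. Distributing the pieces by sorting and lookups costs $\tilde O(\alpha+\beta cm/p)$.

For each source, a piece reads $O(n/q)$ entries of $X$ and contributes to $O(n/q)$ entries of $Y$. This totals $O(n^2/\sqrt{cp})$ entries per processor. We fetch the inputs by lookups and combine the outputs by sorting and prefix sums.

If $M\ge n^2/\sqrt{cp}$, we do this once. Otherwise each layer takes its sources in batches of $\lfloor Mq/n\rfloor$, which is at least one because $M\ge n^2/p\ge n$. There are $O(n^2/(M\sqrt{cp}))$ batches, each of cost $\tilde O(\alpha+\beta M)$. This proves (10).

Each processor evaluates $f$ at most $O((m/q^2)(n/c))=O(mn/p)$ times. Its remaining work is nearly linear in the data it moves. ∎

### 5.3 Parallel Betweenness Centrality

**Theorem 5.2.** *Let $G$ and $\varepsilon$ be as in Theorem 4.6, and let $1\le c\le p\le n$ and $M\ge(n^2+cm)/p$. With $\tilde O(M)$ memory per processor, the whole of AFBC has communication cost (10). In particular, let*
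$$W=\frac{n^2}p+\frac{(n^4m)^{1/3}}{p^{2/3}}.$$
*With $\tilde O(W)$ memory per processor, AFBC has communication cost $\tilde O(\alpha+\beta W)$ and performs $\tilde O(mn/p)$ operations per processor.*

*Proof.* A table step costs $\tilde O(\alpha+\beta n^2/p)$, which is within (10). The first claim follows from Theorem 4.6 and Lemma 5.1.

For the second, take $c=\min\{p,\ (n^2/m)^{2/3}p^{1/3}\}$ and $M=2W$. Both bandwidth terms of (10) are then at most $W$, and the latency term is $\tilde O(\alpha)$. Finally, $p\le n\le m$ implies $W\le2mn/p$, which gives the bound on operations. ∎

#### 5.3.1 Comparison to Other Analyses

For unweighted graphs of diameter $d$, the analysis of MFBC [18] derives bandwidth $O(n^2/\sqrt{cp}+cm/p)$ and latency $O((dn^2/m)\sqrt{p/c^3}\log p)$. The theorem there is stated with $n\sqrt m/p^{2/3}$ in place of $cm/p$. We compare with the expression derived in its proof, whose minimum over $c$ is $\Theta(W)$.

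Theorem 5.2 attains that bandwidth, up to polylogarithmic factors, for directed graphs with arbitrary positive weights. At $c=n^2/m\le p$, where both algorithms use $\tilde O(n^2/p)$ memory, it removes the factor $d$ from the latency. With $\tilde O(W)$ memory, the latency is polylogarithmic.

The case of interest is $p>n^2/m$, since otherwise the whole graph fits in the memory we allow each processor. In this range, compared with path doubling [20], AFBC saves a factor $n^2/m$ in work and $(n^2/m)^{1/3}$ in bandwidth, again up to polylogarithmic factors.

#### 5.3.2 Discussion on Precision

Weights are only added, subtracted, and compared. These operations must be exact, since ties define the problem. For $a\equiv1$, all other numbers can be floating-point values of $\mathrm{polylog}(n/\varepsilon)$ bits, for the following reasons.

Counts are at most $2^n$, so their exponents are short. Estimate computes with positive numbers, and its proof already tolerates relative errors $O(n^{-4})$. Monotone rounding preserves the relation between bids and scores.

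With $\chi$-bit precision, each forest in Lemma 4.4 can be sampled within total variation distance $\mathrm{poly}(n)2^{-\Omega(\chi)}$. Once the forests and coin flips are fixed, that solver is a sequence of $\tilde O(1)$ linear maps, each of $\infty$-norm $\mathrm{poly}(n)$. It therefore amplifies rounding errors by at most $2^{\mathrm{polylog}(n/\varepsilon)}$. The remaining operations of Refine add errors of $\mathrm{poly}(n)2^{-\chi}$ in $\|\cdot\|_y$, which its contraction absorbs. A sufficiently large $\chi=\mathrm{polylog}(n/\varepsilon)$ thus preserves all the bounds.

Some rounding is necessary, since the exact counts can occupy $\Theta(n^3)$ bits even on sparse graphs. When the counts are integers of polylogarithmic length, a small enough $\varepsilon$ recovers them exactly at polylogarithmic extra cost.

#### 5.3.3 Discussion on Memory

MFBC can run in $O(m)$ total memory by taking sources in batches. AFBC stores $\tilde O(n^2)$ table entries, because each source consults the trees of other sources. Our results do not bound the communication of weighted BC below quadratic total memory.

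## 6 Conclusion

For directed graphs with positive weights, all shortest-path counts and betweenness scores can be computed to relative error $\varepsilon$, with high probability, by $\mathrm{polylog}(n/\varepsilon)$ sparse matrix multiplications and sorting steps. BC thus admits the work of Brandes' algorithm and polylogarithmic depth at the same time, up to polylogarithmic factors. Given quadratic total memory, the worst-case communication bound depends on neither the weights nor the diameter.

The results are theoretical. We have not implemented AFBC or optimized its logarithmic factors. It remains open whether the same work and depth can be achieved deterministically, and whether weighted BC can be work-efficient with $\tilde O(n^2/m)$ rounds of multiplication in $\tilde O(m)$ total memory.
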